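\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\prp}{p_\mathrm{p}}
\newcommand{\prn}{p_\mathrm{n}}
\newcommand{\pip}{\pi_\mathrm{p}}
\newcommand{\pin}{\pi_\mathrm{n}}
\newcommand{\Xp}{\mathcal{X}_\mathrm{p}}
\newcommand{\Xu}{\mathcal{X}_\mathrm{u}}
\newcommand{\Np}{{n_\mathrm{p}}}
\newcommand{\Nu}{{n_\mathrm{u}}}
\newcommand{\Rp}{R_\mathrm{p}}
\newcommand{\Rn}{R_\mathrm{n}}
\newcommand{\Ru}{R_\mathrm{u}}
\newcommand{\Dp}{D_\mathrm{p}}
\newcommand{\Du}{D_\mathrm{u}}
\newcommand{\hRp}{\widehat{R}_\mathrm{p}}
\newcommand{\hRu}{\widehat{R}_\mathrm{u}}
\newcommand{\hRpu}{\widehat{R}_\mathrm{pu}}
\newcommand{\tRpu}{\widetilde{R}_\mathrm{pu}}
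\newcommand{\tgpu}{\widetilde{g}_\mathrm{pu}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\radp}{\fR_{\Np,\prp}}
\newcommand{\radu}{\fR_{\Nu,p}}

\title{A One-Sided Proof of the Estimation Error Bound for\\
Non-Negative Positive-Unlabeled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Non-negative PU learning} trains a classifier on \emph{positive}~(P) and
\emph{unlabeled}~(U) data by clipping part of an unbiased risk estimator at
zero. Its main guarantee is the \emph{estimation error bound} of Kiryo, Niu,
du~Plessis and Sugiyama. However, the clipped estimator is not a sum over data
points, and their proof needs several stages to control it uniformly over the
function class. In this paper, we give a short proof in which the clipped
estimator is analyzed at \emph{one fixed function}. The only tools are
McDiarmid's inequality, used once, and the textbook one-sided Rademacher bound
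for sample means. The conclusion is stronger than the original: the two
complexity coefficients fall from $16$ and $8$ to $5$ and $3$, the exponential
remainder disappears, and no lower bound on the negative-class risk is assumed.
\end{abstract}

\section{Introduction}

\emph{Positive-unlabeled}~(PU) \emph{learning} can be cast as empirical risk
minimization, thanks to the \emph{unbiased risk estimators} of
\cite{dp14,dp15}. These estimators are linear combinations of sample means, so
their minimizers can be analyzed with standard tools \cite{niu16}. Kiryo et
al.~\cite{kiryo17} found that flexible models drive them below zero and overfit.
They introduced a \emph{non-negative risk estimator}, and their main theorem
\cite[Theorem~4]{kiryo17} bounds the estimation error of its minimizer.

Their proof has two parts. The first shows that clipping is exponentially rare
when the negative-class risk is bounded away from zero, and deduces a bound on
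the bias. The second shows that the clipped estimator is uniformly close to its
own mean, by a symmetrization tailored to the clipping and a contraction theorem
for Rademacher averages with absolute values.

This analysis has become a template. The bounds for learning from two unlabeled
sets \cite{lu20} and for anomaly detection \cite{hien23} have the same kind of
assumptions and the same exponential remainder. Related bounds appear in density
ratio estimation \cite{kato21}, again under strict positivity, and in
similarity-confidence learning \cite{cao21}, again with an exponential
remainder. See \cite{wang26} for a recent account of risk correction. We know of
no earlier proof of the full theorem that avoids the two parts above.

In this paper, we show that neither part is needed. Clipping can only
\emph{increase} the estimator, so it cannot make the learned classifier look
better than the unbiased estimator does. Its only cost is to make the best
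classifier in the class look worse, and that classifier does not depend on the
data. We bound this cost by the Rademacher complexity of a class with two
elements.

Section~\ref{sec:nnpu} recalls the setting and the theorem of \cite{kiryo17}.
Section~\ref{sec:theory} gives our analysis, and Section~\ref{sec:concl}
concludes. Complete proofs are in Appendix~\ref{sec:proof}.

\section{Non-negative PU learning}
\label{sec:nnpu}

This section fixes the notation and the standing assumptions, both taken from
\cite{kiryo17}.

\paragraph{Problem settings}
A random pair $(X,Y)\in\bR^d\times\{\pm1\}$ has class priors $\pip\in(0,1)$ and
$\pin=1-\pip$ and class-conditional densities $\prp$ and $\prn$, so $X$ has
density $p=\pip\prp+\pin\prn$. The learner knows $\pip$ and receives an i.i.d.\
sample $\Xp$ of size $\Np$ from $\prp$ and an i.i.d.\ sample $\Xu$ of size $\Nu$
from $p$. The two samples are independent unless stated otherwise.

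Every $g$ in the function class $\cG$ satisfies $\|g\|_\infty\le C_g$. On
$[-C_g,C_g]$, the losses $\ell(\cdot,\pm1)$ are $L_\ell$-Lipschitz and take
values in $[0,C_\ell]$. The \emph{Rademacher complexity} of a class $\cH$ is
\[
\fR_{n,q}(\cH)=\bE\sup_{h\in\cH}\frac1n\sum_{i=1}^n\sigma_ih(x_i),
\]
where $x_i\sim q$ and the uniform signs $\sigma_i$ are all independent. As
usual, the minimizers below are assumed to exist, and suprema and minimizers to
be measurable.

\paragraph{Risk estimators}
Write $\Rp^\pm(g)$ for the mean of $\ell(g(X),\pm1)$ under $\prp$, and
$\Rn^-(g)$ and $\Ru^-(g)$ for the means of $\ell(g(X),-1)$ under $\prn$ and $p$.
The corresponding averages over $\Xp$ and $\Xu$ are $\hRp^\pm(g)$ and
$\hRu^-(g)$. Set
\begin{equation}
\label{eq:B}
B(g)=\Ru^-(g)-\pip\Rp^-(g)=\pin\Rn^-(g)\ge0,\qquad
\hB(g)=\hRu^-(g)-\pip\hRp^-(g).
\end{equation}
The \emph{risk}, its \emph{unbiased estimator} and its \emph{non-negative
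estimator} are
\[
R=\pip\Rp^++B,\qquad
\hRpu=\pip\hRp^++\hB,\qquad
\tRpu=\pip\hRp^++\max\{0,\hB\}.
\]
Let $g^*$ minimize $R$ over $\cG$, and let $\tgpu$ minimize $\tRpu$ over $\cG$.

\paragraph{Existing bound}
For $\delta\in(0,1)$, put
\[
C'_\delta=C_\ell\sqrt{\ln(1/\delta)/2},\qquad
\chi=2\pip/\sqrt{\Np}+1/\sqrt{\Nu}.
\]
Theorem~4 of \cite{kiryo17} has two further hypotheses:
(a)~$\inf_{g\in\cG}\Rn^-(g)\ge\alpha>0$, and (b)~$\cG=-\cG$. It asserts that,
with probability at least $1-\delta$,
\begin{equation}
\label{eq:old}
R(\tgpu)-R(g^*)\le
16L_\ell\pip\radp(\cG)+8L_\ell\radu(\cG)+2C'_\delta\chi+2C_\ell\pip\Delta,
\end{equation}
where $\Delta=\exp\bigl(-2(\alpha/C_\ell)^2/(\pip^2/\Np+1/\Nu)\bigr)$.

\section{Theoretical analyses}
\label{sec:theory}

In this section, we reduce the problem to a single function and state the
resulting bounds.

\subsection{Motivation}

In \cite{kiryo17}, the estimation error is bounded by
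$2\sup_{g\in\cG}|\tRpu(g)-R(g)|$. This puts the clipping and an absolute value
inside a supremum, which is the source of the technical work. Instead, we use
\[
\hRpu(\tgpu)\le\tRpu(\tgpu)\le\tRpu(g^*).
\]
The first inequality is $z\le\max\{0,z\}$, and the second is the definition of
$\tgpu$. Adding $R(\tgpu)-\hRpu(\tgpu)$ to both ends gives
\begin{equation}
\label{eq:key}
R(\tgpu)\le S+\tRpu(g^*),\qquad\text{where }
S=\sup_{g\in\cG}\{R(g)-\hRpu(g)\}.
\end{equation}
The supremum $S$ is one-sided and involves only sample means. The clipping now
occurs only at $g^*$.

\subsection{Estimation error}

Bounding the mean and the upper tail of the right-hand side of \eqref{eq:key}
gives the main result.

\begin{theorem}[Estimation error bound]
\label{thm:main}
Suppose that $-g^*\in\cG$. For every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}
\label{eq:new}
R(\tgpu)-R(g^*)\le5L_\ell\pip\radp(\cG)+3L_\ell\radu(\cG)+2C'_\delta\chi.
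\end{equation}
\end{theorem}

Hypothesis (b) implies $-g^*\in\cG$, and Rademacher complexities are
non-negative. Hence Theorem~\ref{thm:main} implies \eqref{eq:old} for all sample
sizes and all confidence levels. Hypothesis (a) is not used.%
\footnote{The proof of \cite[Lemma~1]{kiryo17} takes the mean of $\hB(g)$ to be
$\Rn^-(g)$, whereas it is $\pin\Rn^-(g)$. That argument therefore supports
\eqref{eq:old} with $\pin\alpha$ in place of $\alpha$; the analogous statements
in \cite{lu20,hien23} include the prior. Since \eqref{eq:new} does not contain
$\Delta$, it proves \eqref{eq:old} as printed.}

The only part of the mean that is not routine is the bias at $g^*$, which is the
subject of the next lemma.

\begin{lemma}[Bias at one function]
\label{thm:bias}
For every fixed $g$ such that both $g$ and $-g$ belong to $\cG$,
\[
\bE[\tRpu(g)]-R(g)\le L_\ell\pip\radp(\cG)+L_\ell\radu(\cG).
\]
\end{lemma}

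The idea is as follows. Because $B\ge0$, clipping adds at most
$\max\{0,B(g)-\hB(g)\}$. The zero function has no sampling error, so this
maximum is itself a one-sided uniform deviation, over the class $\{0,g\}$. The
inequality that bounds $\bE[S]$ therefore bounds the bias too.

Table~\ref{tab:compare} lists what the two proofs require. Several of our
ingredients are old. The inequality $\tRpu\ge\hRpu$ is noted in
\cite{kiryo17,lu20,cao21}, where it explains why corrected estimators are
biased. The bounded differences of $\tRpu$ come from \cite{kiryo17}. Treating
the comparator separately in empirical risk minimization is standard, and so is
adjoining zero to a class to absorb a positive part. Our contribution is to
combine these in \eqref{eq:key} and Lemma~\ref{thm:bias}, which makes any
uniform analysis of $\tRpu$ unnecessary.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the estimation error bound.}
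\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Ingredient & \cite{kiryo17} & This paper\\
\midrule
Tail bound for the event $\hB(g)<0$ & yes & no\\
Bias bound & over all of $\cG$ & at $g^*$\\
Symmetrization & of the clipped estimator & of sample means\\
Contraction & two-sided \cite[Theorem~4.12]{lt91} & one-sided\\
Second Rademacher complexity, shifted loss & yes & no\\
Uses of McDiarmid's inequality & two & one\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Weaker assumptions}

The reduction \eqref{eq:key} has two more consequences, which are not used in
proving Theorem~\ref{thm:main}.

\begin{theorem}[Arbitrary classes; dependent samples]
\label{thm:ext}
\leavevmode
\begin{enumerate}
\item[(i)] Without the hypothesis $-g^*\in\cG$, with probability at least
$1-\delta$,
\[
R(\tgpu)-R(g^*)\le4L_\ell\pip\radp(\cG)+2L_\ell\radu(\cG)+2C'_{\delta/2}\chi.
\]
\item[(ii)] Theorem~\ref{thm:main} holds unchanged under arbitrary dependence
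between $\Xp$ and $\Xu$, provided each sample is i.i.d.
\end{enumerate}
\end{theorem}

Part (i) removes both (a) and (b), at the price of $\ln(2/\delta)$ in place of
$\ln(1/\delta)$. Part (ii) covers the dependent samples allowed by a footnote of
\cite{kiryo17}, whose proofs treat independent samples.

\section{Conclusions}
\label{sec:concl}

We proved the estimation error bound of non-negative PU learning from a
one-sided deviation of the unbiased estimator and the bias at a single function.
The argument is shorter than the original, needs fewer assumptions, and gives a
smaller bound. It would be natural to apply the same reduction to other
corrected estimators that dominate an unbiased one, such as those of
\cite{lu20,kato21,cao21}.

\appendix
\section{Proofs}
\label{sec:proof}

\paragraph{Preliminary}
We use two textbook facts. The first is \emph{McDiarmid's inequality}
\cite{mcd89}. Let $\Phi$ be a function of independent variables that changes by
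at most $c_i$ when the $i$-th variable is replaced, and let $s>0$ satisfy
$\sum_ic_i^2\le s^2$. Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:mcd}
\Phi\le\bE[\Phi]+s\sqrt{\ln(1/\delta)/2}.
\end{equation}
The second is the \emph{one-sided Rademacher bound}
\cite[Lemmas~26.2 and~26.9]{ssbd14}, whose usual proof is recalled in
Appendix~\ref{sec:rad}. Let $\cH$ be a class of functions with values in
$[-C_g,C_g]$, let $\phi$ be $L$-Lipschitz on that interval, and let
$x_1,\ldots,x_n$ be i.i.d.\ from $q$. Then
\begin{equation}
\label{eq:rad}
\bE\sup_{h\in\cH}\Bigl\{\bE_{X\sim q}[\phi(h(X))]
-\frac1n\sum_{i=1}^n\phi(h(x_i))\Bigr\}\le2L\,\fR_{n,q}(\cH).
\end{equation}
There is no condition on the sign of $\phi$ or on $\phi(0)$.

\subsection{Proof of Lemma~\ref{thm:bias}}

Let $\cH=\{0,g\}$, where the zero function need not belong to $\cG$. Its loss is
constant, so $\hB(0)=B(0)$. Together with $B(g)\ge0$ from \eqref{eq:B}, this
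gives
\[
\tRpu(g)-\hRpu(g)=\max\{0,-\hB(g)\}\le\max_{h\in\cH}\{B(h)-\hB(h)\}.
\]
Bound the last maximum by the sum of the maxima of its P and U parts. Apply
\eqref{eq:rad} to these, with $\phi=-\pip\ell(\cdot,-1)$ and
$\phi=\ell(\cdot,-1)$ respectively. Since $\bE[\hRpu(g)]=R(g)$,
\[
\bE[\tRpu(g)]-R(g)\le2L_\ell\pip\radp(\cH)+2L_\ell\radu(\cH).
\]
Finally, $Z=\frac1n\sum_i\sigma_ig(x_i)$ is symmetric, so for any $n$ and $q$,
\begin{equation}
\label{eq:two}
2\fR_{n,q}(\cH)=2\bE[\max\{0,Z\}]=\bE|Z|=\fR_{n,q}(\{g,-g\})\le\fR_{n,q}(\cG).
\end{equation}
The lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:key}, $R(\tgpu)\le\Phi:=S+\tRpu(g^*)$. Bound $S$ by the sum of the
suprema of its P and U parts. Applying \eqref{eq:rad} to these, with
$\phi=\pip(\ell(\cdot,+1)-\ell(\cdot,-1))$ and $\phi=\ell(\cdot,-1)$
respectively, gives
\begin{equation}
\label{eq:S}
\bE[S]\le4L_\ell\pip\radp(\cG)+2L_\ell\radu(\cG).
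\end{equation}
Adding Lemma~\ref{thm:bias} at $g^*$, we obtain
\[
\bE[\Phi]\le R(g^*)+5L_\ell\pip\radp(\cG)+3L_\ell\radu(\cG).
\]

Replacing one point of $\Xp$ changes each of $\pip\hRp^+(g)$ and $\hB(g)$ by at
most $\pip C_\ell/\Np$, for every $g\in\cG$. Replacing one point of $\Xu$
changes only $\hB(g)$, by at most $C_\ell/\Nu$. Taking a supremum or a maximum
with zero does not increase such bounds. Thus $\Phi$ changes by at most
$4\pip C_\ell/\Np$ in the first case and $2C_\ell/\Nu$ in the second, and
\[
\sum\nolimits_ic_i^2=4C_\ell^2\,(4\pip^2/\Np+1/\Nu)\le(2C_\ell\chi)^2.
\]
By \eqref{eq:mcd}, $\Phi\le\bE[\Phi]+2C'_\delta\chi$ with probability at least
$1-\delta$. This proves \eqref{eq:new}. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

\paragraph{Part (i)}
The variable $\Phi$ is the larger of $S+\hRpu(g^*)$ and $S+\pip\hRp^+(g^*)$.
Each of these has mean at most $\bE[S]+R(g^*)$ and satisfies the difference
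bounds just found for $\Phi$. Apply \eqref{eq:mcd} to each with $\delta/2$, take
a union bound, and use \eqref{eq:S}, which holds for any $\cG$.

\paragraph{Part (ii)}
Write $\Dp^\pm=\Rp^\pm-\hRp^\pm$ and $\Du^-=\Ru^--\hRu^-$. Since
$\hB=B+\pip\Dp^--\Du^-$ and $B\ge0$,
\[
\max\{0,\hB\}\le B+\pip\max\{0,\Dp^-\}+\max\{0,-\Du^-\}.
\]
Hence \eqref{eq:key} gives $R(\tgpu)-R(g^*)\le\Phi_1+\Phi_2$, where
\begin{align*}
\Phi_1&=\pip\Bigl(\sup_{g\in\cG}\{\Dp^+(g)-\Dp^-(g)\}
-\Dp^+(g^*)+\max\{0,\Dp^-(g^*)\}\Bigr),\\
\Phi_2&=\sup_{g\in\cG}\Du^-(g)+\max\{0,-\Du^-(g^*)\}.
\end{align*}
Here $\Phi_1$ depends only on $\Xp$, and $\Phi_2$ only on $\Xu$. Both maxima are
one-sided deviations over $\{0,g^*\}$, so \eqref{eq:rad} and \eqref{eq:two}
yield $\bE[\Phi_1]\le5L_\ell\pip\radp(\cG)$ and
$\bE[\Phi_2]\le3L_\ell\radu(\cG)$.

The two variables satisfy the hypotheses of \eqref{eq:mcd} with
$s_1=4\pip C_\ell/\sqrt{\Np}$ and $s_2=2C_\ell/\sqrt{\Nu}$. Under those
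hypotheses, the exponential form of McDiarmid's inequality
\cite[proof of Theorem~6.2]{blm13} states that $W_j=\Phi_j-\bE[\Phi_j]$
satisfies $\bE[e^{\lambda W_j}]\le e^{\lambda^2s_j^2/8}$ for all $\lambda>0$.
Put $s=s_1+s_2=2C_\ell\chi$. For any joint law of the two samples, H\"older's
inequality gives
\[
\bE\bigl[e^{\lambda(W_1+W_2)}\bigr]
\le\prod_{j=1}^2\Bigl(\bE\bigl[e^{\lambda sW_j/s_j}\bigr]\Bigr)^{s_j/s}
\le e^{\lambda^2s^2/8}.
\]
By Markov's inequality with $\lambda=4t/s^2$, we have
$\Pr\{W_1+W_2>t\}\le e^{-2t^2/s^2}$. This equals $\delta$ at
$t=2C'_\delta\chi$. \qed

\subsection{The standard proof of \eqref{eq:rad}}
\label{sec:rad}

Let $x'_1,\ldots,x'_n$ be an independent copy of the sample. By Jensen's
inequality, and because $x_i$ and $x'_i$ may be swapped, the left-hand side of
\eqref{eq:rad} is at most
\[
\bE\sup_h\frac1n\sum_i\sigma_i\bigl(\phi(h(x'_i))-\phi(h(x_i))\bigr)
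\le\frac2n\,\bE\sup_h\sum_i\sigma_i\phi(h(x_i)).
\]
Fix the sample and all signs except $\sigma_i$, and let $u(h)$ be the sum of the
other terms. Then
\begin{align*}
2\bE_{\sigma_i}\sup_h\{u(h)+\sigma_i\phi(h(x_i))\}
&=\sup_{h,h'}\{u(h)+u(h')+\phi(h(x_i))-\phi(h'(x_i))\}\\
&\le\sup_{h,h'}\{u(h)+u(h')+L|h(x_i)-h'(x_i)|\}\\
&=2\bE_{\sigma_i}\sup_h\{u(h)+\sigma_iLh(x_i)\},
\end{align*}
where the absolute value is dropped by the symmetry between $h$ and $h'$. Making
this replacement for $i=1,\ldots,n$ in turn proves \eqref{eq:rad}. \qed

\end{document}
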